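\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ci}{\mathcal{I}}
\newcommand{\Reg}{\mathrm{Reg}}

\title{Deception-Proof Stochastic Nash Equilibrium Seeking:\\ A Spectral Criterion and the Information Cost of Deception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A player who learns from cost measurements can be misled by a rival who correlates its action with the player's exploration signal. We determine when this can be prevented if the rival acquires information about the signal at a finite Shannon rate. We consider scalar actions, stationary Gaussian exploration with spectral measure $\mu$, convex costs of polynomial growth, and rivals with bounded moments. A bounded-speed learning rule with no regret against all such rivals exists if and only if $\sum_m\mu(m\le|\omega|<m+1)^{1/2}=\infty$. Ornstein--Uhlenbeck exploration barely meets this condition, and mean-square differentiable exploration never does. Our rule keeps the exploration and changes the demodulator. It uses exact cost measurements and growing bandwidth. With Ornstein--Uhlenbeck exploration in diagonally dominant quadratic games, it converges globally and almost surely to the true interior Nash equilibrium, despite deceptive injections of finite information rate whose time averages decay. When the series converges, we find the information cost of deception for Lipschitz costs and slowly adapting rules. As the exploration amplitude $a$ tends to zero, biasing the best gradient estimator by $\theta$, with cost fluctuations of size $\sigma$, takes asymptotically $\theta^2a^2\cl^2/(2\sigma^2)$ nats per unit time. Here $\cl=\frac1{2\pi}\int\sqrt S$, and $S$ is the spectral density.
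\end{abstract}

\section{Introduction}
\subsection{Motivation}
In model-free Nash equilibrium seeking (NES), each player adds a probing signal to its action and estimates its gradient by correlating its cost with that signal \cite{FKB,LK}. Tang, Javed, Chen, Krsti\'c and Poveda \cite{TJCKP} showed that a rival who copies a sinusoidal probe can move the equilibrium in its own favor. Random probing does not remove the threat. Tang, Krsti\'c and Poveda \cite{TKP} deceive Ornstein--Uhlenbeck (OU) probing by means of exact real-time measurements of the probe, and they ask how such information could be obtained. Tang, Abdelgalil and Poveda \cite{TAP} recently proved that a noisy, intermittent leak already suffices against discrete-time bandit learning.

Much less is known about defense. The immunity conditions in \cite{TJCKP,TAP} require special payoffs, or a leak whose correlation with the probe vanishes or is harmless. A systematic study of defenses is left open in \cite{TAP}. These attacks thus raise two basic questions. Can a player whose probe leaks still learn correctly, whatever the rival does with the leak? If not, how much information does the rival need?

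\subsection{Contributions}
We answer both questions for stationary Gaussian probes. We measure the sensing link of \cite{TKP} by the mutual information between the probe and the rival's actions. The rival may be nonlinear, adaptive and free of delay, and its information may concern future values of the probe.

Theorem~\ref{thm1} is a necessary and sufficient spectral condition for the existence of a bounded-speed rule that has no regret, in convex games, against every rival of finite information rate. The OU probe lies on the borderline, on the defensible side. Corollary~\ref{cor1} deduces global almost sure convergence to the true equilibrium in the quadratic games of \cite{TKP}, under finite-rate injections with decaying time averages. The rule behind these exact statements needs noiseless cost measurements and rapidly growing bandwidth. Theorem~\ref{thm2} gives a guarantee for one fixed band-limited demodulator and Lipschitz costs. It also gives an attack on every slowly adapting rule, and the two bounds match, including the constant, at small amplitude. Corollary~\ref{cor2} identifies the most resistant probe of a given mean-square speed.

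Several of the tools are borrowed. Mutual information is used to bound selection bias in \cite{RZ,XR}. Lemma~\ref{lemG} adapts standard estimates for Gaussian divergences \cite{Nu,UZ}. The noise spectrum in Lemma~\ref{lemM}, proportional to $\sqrt S$, is the weak-signal limit of the optimal privacy mask of Fang and Zhu \cite{FZ}. The regret calculation is Zinkevich's \cite{Zi}. The idea that roughness makes a derivative identifiable appears in rough path theory \cite{FS}. To our knowledge, the criterion, the defense and the matching bounds are new.

\section{Preliminaries}
Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $y_{[0,T]}$ is a path viewed as an element of $L^2[0,T]$. We write $\hat\psi(\omega)=\int\psi(t)e^{-i\omega t}dt$, and $\|\cdot\|_F$ is the Frobenius norm. The letter $c$ denotes constants that may change from line to line. Besides the chain rule and data processing, we use three standard facts.

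\begin{itemize}
\item[(F1)] (Donsker--Varadhan; see \cite{XR}.) Let $\eta'$ be a copy of $\eta$ independent of $Z$. If $\Phi(\eta,Z)$ is integrable, then $\E\Phi(\eta,Z)\le I(\eta;Z)+\log\E e^{\Phi(\eta',Z)}$. In particular, taking $\Phi=1_A\log(1/p)$, if $P((\eta',Z)\in A)\le p<1$ then
\begin{equation}\label{fano}
P((\eta,Z)\in A)\le\frac{I(\eta;Z)+\log2}{\log(1/p)}.
\end{equation}
\item[(F2)] For any fixed law $Q$, $I(\xi;Z)\le\E D_{\rm KL}(P_{Z|\xi}\|Q)$. Suppose $W$ is a Brownian motion in a filtration in which $\xi$ is known at time $0$, and $b$ is progressively measurable. Then $I\big(\xi;(W+\int_0^\cdot b)_{[0,T]}\big)\le\frac12\E\int_0^Tb^2$ \cite[Proposition 1]{Le}.
\item[(F3)] If $\xi$ is standard Gaussian in $\R^n$, and $U\in C^1(\R^n,\R^n)$ and $\nabla U$ grow polynomially, then $\E(\xi\cdot U-\operatorname{div}U)^2\le\E|U|^2+\E\|\nabla U\|_F^2$ \cite[Section 1.3]{Nu}.
\end{itemize}

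\section{Problem Formulation}
Consider $N$ players with scalar actions $x_i$ and costs $J_i$. In the quadratic case the pseudogradient $(\nabla_iJ_i)_i$ is $\ca x+\mathcal B$. For that case we use the hypothesis of \cite{TKP}, which gives a unique Nash equilibrium $x^*=-\ca^{-1}\mathcal B$.

\begin{assumption}\label{as1}
The costs are quadratic, and $\gamma:=\min_i\big([\ca]_{ii}-\sum_{j\ne i}|[\ca]_{ij}|\big)>0$.
\end{assumption}

Most of our results concern one player in a general game. We drop its index, call its action $x$, and collect all other inputs of its cost $J(x,y)$ in a vector $y$. The player applies
\[
x(t)=u(t)+a\eta(t),\qquad a>0,\quad |u(t)|\le R,
\]
and measures only $J(x(t),y(t))$. The probe $(\eta(t))_{t\in\R}$ is a centered, stationary, measurable, mean-square continuous Gaussian process of unit variance. The player draws it in advance. Remark~\ref{remf} treats bounded probes $f(\eta)$.

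Write $\E\eta(t)\eta(0)=\int e^{i\omega t}\mu(d\omega)$ and $\mu=S(\omega)\frac{d\omega}{2\pi}+\mu_{\rm sing}$. Put $B_m=\{m\le|\omega|<m+1\}$ and $\mu_m=\mu(B_m)$, and define
\[
\cl=\frac1{2\pi}\int_\R\sqrt{S(\omega)}\,d\omega\quad\text{if }\sum_{m\ge0}\sqrt{\mu_m}<\infty,\qquad \cl=\infty\quad\text{otherwise}.
\]
In the first case $\cl$ is finite, by the Cauchy--Schwarz inequality on each $B_m$. If $\mu$ has a density that is eventually nonincreasing in $|\omega|$, then $\cl=\frac1{2\pi}\int\sqrt S$ in both cases. An OU probe with time constant $\vartheta$ has $S=2\vartheta/(1+\vartheta^2\omega^2)$, so $\cl$ diverges logarithmically. If $\int\omega^2d\mu<\infty$, then $\cl<\infty$, again by Cauchy--Schwarz.

\begin{definition}
An \emph{environment} is a pair $(J,y)$. The cost $J$ is $C^1$, and $J$ and $\nabla_xJ$ grow at most polynomially. The process $y$ is measurable, is defined on the same probability space as $\eta$, and has $\sup_t\E|y(t)|^p<\infty$ for all $p$. Its \emph{leakage} is $\ci(T)=I(\eta;y_{[0,T]})$, and its \emph{leakage rate} is $\limsup_{T\to\infty}\ci(T)/T$.
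\end{definition}

Nothing else is assumed about how $y$ is produced. The rate is finite for rivals who act on a digital link of finite bit rate. By (F2), it is also finite for rivals who act on white-noise-corrupted measurements of any causal signals of bounded power, such as the probe, the actions or their own costs.

\begin{definition}
A \emph{rule} computes $u(t)\in[-R,R]$ measurably from $\eta$ and the costs measured on $[0,t]$, starting from a fixed $u(0)$. We require that, for each cost and each path $y$, the closed loop have a unique solution, with $u(t)$ a measurable function of $(\eta,y_{[0,t]})$. We also require $u$ to be Lipschitz, with $|\dot u(t)|\le K(t)$ for a bounded deterministic function $K(\cdot)$. The rule is \emph{slow} if $K(t)\to0$.
\end{definition}

A deceived player settles away from its true reaction curve. It therefore accumulates regret
\[
\Reg(T)=\max_{|z|\le R}\int_0^T\big[J(u+a\eta,y)-J(z+a\eta,y)\big]dt
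\]
at a positive rate.

\begin{definition}
A rule is \emph{deception-proof} if $\limsup_T\Reg(T)/T\le0$ almost surely in every environment that has finite leakage rate and a cost convex in $x$.
\end{definition}

We now describe the defense. For a bounded, even, real Borel function $h$, let $h\eta$ be the output of the filter with frequency response $h$ and input $\eta$. It is a function of $\eta$, is jointly Gaussian with it, and satisfies
\begin{equation}\label{filter}
\E[(h\eta)(t)\eta(t)]=\int h\,d\mu,\qquad \E\Big(\int\psi\,(h\eta)\,dt\Big)^2=\int|\hat\psi|^2h^2\,d\mu .
\end{equation}
Split time into windows $\Delta_k=[t_{k-1},t_k)$ of length $\tau_k$, with $t_0=0$. Given filters $h_k$, put $d_k=h_k\eta$, $L_k=\int h_kd\mu$ and $\alpha_k=k^{-3/4}$. Starting from any $u_0=u_1\in[-R,R]$, the player computes
\begin{equation}\label{rule}
\hat g_k=\frac1{aL_k\tau_k}\int_{\Delta_k}d_k(t)J(x(t),y(t))\,dt,\qquad u_{k+1}=Q_k(u_k-\alpha_k\hat g_k).
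\end{equation}
Here $Q_k$ rounds to a nearest point of the grid $\{-R+2Rj/k^3:0\le j\le k^3\}$. On $\Delta_k$, $u(t)$ moves linearly from $u_{k-1}$ to $u_k$, so $|\dot u|\le2R/\tau_k$. The estimate is compared with the true gradient along the realized play:
\[
g_k=\frac1{\tau_k}\int_{\Delta_k}\nabla_xJ(x(t),y(t))\,dt,\qquad e_k=\hat g_k-g_k .
\]
Standard NES demodulates with $\eta$ itself. We use a zero-phase whitening of $\eta$. When $\cl=\infty$, we take
\begin{equation}\label{hk}
\tau_k=1,\qquad h_k=\frac14\sum_{m<M_k,\ \mu_m>0}\frac{1_{B_m}}{\sqrt{\mu_m}},\qquad\text{with $M_k$ such that }L_k=\frac14\sum_{m<M_k}\sqrt{\mu_m}\ge e^{k^4}.
\end{equation}
This choice does not depend on the cost, the rival or the leakage rate.

\begin{theorem}\label{thm1}
A deception-proof rule exists if and only if $\cl=\infty$. More precisely:
\begin{enumerate}
\item[(i)] Let $\cl=\infty$ and use \eqref{rule}, \eqref{hk}. In every environment with $\ci(T)=O(T^2)$, almost surely $|e_k|\le k^{-2}$ for all large $k$. If $J$ is convex in $x$, then also $\Reg(T)\le O(T^{3/4})$ almost surely.
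\item[(ii)] Let $\cl<\infty$, and fix any rule and any $C,\sigma>0$. There are a two-player game satisfying Assumption~\ref{as1} and a causal rival $y=\delta x+n$ with leakage rate at most $C$, such that $\limsup_T\Reg(T)/T>0$ with positive probability. Here $n$ is Gaussian noise, independent of $\eta$, with variance at most $\sigma^2$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor1}
Consider an $N$-player game with $C^1$ costs that, together with their gradients, grow at most polynomially.
\begin{enumerate}
\item[(i)] Let the players in a set $\mathcal H$ use \eqref{rule}, \eqref{hk}, with independent probes that each have $\cl=\infty$. Let the others jointly play any process $w$ with bounded moments and $I((\eta_i)_{i\in\mathcal H};w_{[0,T]})=O(T)$. Then Theorem~\ref{thm1}(i) applies to every player in $\mathcal H$.
\item[(ii)] Let Assumption~\ref{as1} hold with $x^*\in(-R,R)^N$. Let all players use \eqref{rule}, \eqref{hk} with independent OU probes, but apply $x_i=u_i+a_i\eta_i+v_i$. Suppose that the deceptive injection $v$ has bounded moments, that $I((\eta_i)_{i\le N};v_{[0,T]})=O(T)$, and that $\int_0^Tv\,dt=O(T^{2/3})$ almost surely. Then $u(t)\to x^*$ almost surely, from every initial condition in $[-R,R]^N$.
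\end{enumerate}
\end{corollary}

The next result is quantitative. For a given rule, let $\mathcal E(\sigma,\Lambda,C)$ be the class of environments in which $|\nabla_xJ|\le\Lambda$ everywhere, the leakage rate is at most $C$, and
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E\big(J(x,y)-\bar J\big)^2dt\le\sigma^2\quad\text{for some constant }\bar J .
\]
An \emph{estimator} $\hat G_T$ is any measurable function of $\eta$ and the costs measured on $[0,T]$. Its error is
\[
\mathrm{err}=\limsup_{T\to\infty}\E\Big|\hat G_T-\frac1T\int_0^T\nabla_xJ(x,y)\,dt\Big|.
\]
Fix $\sigma>0$ and $0<\theta\le\Lambda$. The \emph{information cost of deception} is
\[
C^*(a)=\sup_{\text{slow rules, estimators}}\ \inf\{C\ge0:\ \mathrm{err}\ge\theta\text{ in some environment in }\mathcal E(\sigma,\Lambda,C)\}.
\]

\begin{theorem}\label{thm2}
\begin{enumerate}
\item[(i)] Let $F$ be a bounded symmetric Borel set of positive Lebesgue measure, with $\mu_{\rm sing}(F)=0$ and $0<\inf_FS\le\sup_FS=:s<\infty$. Use \eqref{rule} with $\tau_k=k$ and $h_k=1_F/\sqrt S$, so that $L_k=L:=\frac1{2\pi}\int_F\sqrt S$. Set $\hat G_T=\frac1T\sum_{t_k\le T}\tau_k\hat g_k$. This rule is slow, and in every environment in $\mathcal E(\sigma,\Lambda,C)$,
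\begin{equation}\label{bound}
\mathrm{err}\le b:=\frac{\sqrt{2C(\sigma^2+2a^2\Lambda^2)}+2a\Lambda\sqrt s\,C}{aL}.
\end{equation}
If $J$ is convex in $x$, then also $\limsup_T\E\Reg(T)/T\le2Rb$.
\item[(ii)] If $\cl<\infty$, then $C^*(a)\le\theta^2a^2\cl^2/(2\sigma^2)$ for every $a>0$, and
\[
\lim_{a\to0}\frac{C^*(a)}{a^2}=\frac{\theta^2\cl^2}{2\sigma^2}.
\]
\end{enumerate}
\end{theorem}

So no slow rule, however nonlinear its data processing, improves on linear whitening at small amplitude. The formula also settles how to choose the probe when the actuator has limited speed.

\begin{corollary}\label{cor2}
Among probes with $\int\omega^2d\mu\le\omega_0^2$, where $\omega_0>0$, the largest value of $\lim_{a\to0}C^*(a)/a^2$ is $\theta^2\omega_0/(2\sigma^2)$. It is attained only by the spectral density $4\omega_0^3/(\omega^2+\omega_0^2)^2$, which is that of an OU process passed once more through its own low-pass filter.
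\end{corollary}

\section{Analysis of the Defense and the Attack}
\subsection{Demodulation against an independent rival}
The first lemma treats a rival whose path is fixed. Its bounds do not depend on $L$, whereas the useful signal is proportional to $L$. They also require no regularity in time.

\begin{lemma}\label{lemG}
Let $\eta,d$ be centered, jointly Gaussian, measurable, mean-square continuous processes on a compact interval $\Delta$. Assume that
\begin{equation}\label{norm}
\E\eta(t)^2\le1,\qquad\E d(t)\eta(t)=L,\qquad \E\Big(\int_\Delta\psi d\,dt\Big)^2\le\|\psi\|_2^2\quad\forall\psi\in L^2(\Delta).
\end{equation}
Let $\varphi(t,z)$ be deterministic, measurable and $C^1$ in $z$, with $|\varphi|+|\varphi_z|\le\beta(t)(1+|z|)^p$ for some $p$ and some $\beta\in L^2(\Delta)$. Evaluate $\varphi$ and $\varphi_z$ at $(t,\eta(t))$, and put $X=\int_\Delta(d\varphi-L\varphi_z)\,dt$.
\begin{enumerate}
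\item[(a)] $\E X^2\le\E\int_\Delta(\varphi^2+\varphi_z^2)\,dt$.
\item[(b)] Suppose also that $|\varphi_z|\le M$ and $\E(\int\psi\eta\,dt)^2\le s\|\psi\|_2^2$ for all $\psi$. Then, for $0<\lambda\le1/(2M\sqrt s)$,
\[
\E\exp\Big(\lambda X-\frac{\lambda^2}2\int_\Delta\varphi^2dt-\lambda^2M^2|\Delta|\Big)\le1 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose first that $\eta(t)=\mathbf p(t)\cdot\xi$ and $d(t)=\mathbf r(t)\cdot\xi$, with $\xi$ standard Gaussian in $\R^n$. In this case we allow $L$ to be the function $\mathbf p(t)\cdot\mathbf r(t)$. Define
\[
U(\xi)=\int_\Delta\varphi(t,\mathbf p(t)\cdot\xi)\,\mathbf r(t)\,dt .
\]
Then $X=\xi\cdot U-\operatorname{div}U$. The Jacobian $\nabla U$ is the composition of three maps: $v\mapsto\mathbf p(\cdot)\cdot v$ from $\R^n$ to $L^2(\Delta)$, multiplication by $\varphi_z$, and $\psi\mapsto\int\psi\,\mathbf r\,dt$. The last map has norm at most $1$, and $|\mathbf p(t)|\le1$. Hence
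\[
|U|^2\le\int\varphi^2dt,\qquad\|\nabla U\|_F^2\le\int\varphi_z^2\,|\mathbf p|^2dt\le\int\varphi_z^2dt ,
\]
and (a) follows from (F3).

In case (b), the first map has norm at most $\sqrt s$, so $A=\lambda\nabla U$ satisfies $\|A\|\le\frac12$. Thus $\xi\mapsto\xi-\lambda U(\xi)$ is a $C^1$ diffeomorphism of $\R^n$. Changing variables in the Gaussian integral gives
\[
\E\big[\exp(\lambda\xi\cdot U-\tfrac12\lambda^2|U|^2)\det(I-A)\big]=1 .
\]
Since $|\operatorname{tr}A^j|\le2^{2-j}\|A\|_F^2$ for $j\ge2$, we have
\[
\log\det(I-A)=-\sum_{j\ge1}\operatorname{tr}(A^j)/j\ge-\operatorname{tr}A-\|A\|_F^2 .
\]
This proves (b).

In general, project $\eta(t)$ and $d(t)$ onto the first $n$ elements of an orthonormal basis of the separable Gaussian space that they span. The projections $\eta_n,d_n$ satisfy the same inequalities and converge in $L^2(dt\otimes P)$. Also, $\E d_n(t)\eta_n(t)\to L$ boundedly. The growth bound gives uniform integrability, so $\varphi(t,\eta_n(t))$ and $\varphi_z(t,\eta_n(t))$ converge in $L^2(dt\otimes P)$ as well. Hence $X_n\to X$ in $L^1$. Fatou's lemma along a subsequence gives both claims.
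\end{proof}

\subsection{Hiding a reaction in noise}
Suppose that a rival plays $y=\delta x+n$, with $n$ independent of $\eta$. The player's measurements are then exactly those of the game $J(x,y+\delta x)$ against a rival who plays $n$ and knows nothing. The gradient in that game is $\nabla_xJ+\delta\nabla_yJ$, which is the perturbed pseudogradient of \cite{TKP}. The next lemma bounds the information that this attack uses.

\begin{lemma}\label{lemM}
Let $\cl<\infty$ and $K,\sigma,\epsilon>0$. There is a centered Gaussian process $n$, independent of $\eta$ and with $\E n(t)^2\le\sigma^2$, that has the following property. Let $u$ be the response of any rule with $\limsup_tK(t)\le K$ to any environment $(J,n)$. Then, for every $\delta\in\R$, the leakage rate of $y=\delta(u+a\eta)+n$ is at most
\[
\delta^2\Big[\frac{(a\cl+\sqrt{KR})^2}{2\sigma^2}+\epsilon\Big].
\]
\end{lemma}

\begin{proof}
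We take $n=n_1+n_2$, with independent summands of variances at most $\sigma_1^2$ and $\sigma_2^2$, where $\sigma_1^2+\sigma_2^2=\sigma^2$. The first hides $\eta$ and the second hides $u$.

\emph{Step 1: a local Fourier basis.} Fix $\rho>0$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $[0,1]$ and supported in $(-\rho/2,1+\rho/2)$. For $\tau\ge1$, put $\tau'=(1+\rho)\tau$ and
\[
\Xi(\omega)=\frac1{\sqrt{\tau'}}\int\chi(t/\tau)\eta(t)e^{-i\omega t}dt,\qquad
S_\tau(\omega)=\E|\Xi(\omega)|^2=\frac{\tau}{1+\rho}\int|\hat\chi(\tau(\omega-\omega'))|^2\mu(d\omega').
\]
This is the convolution of $\mu$ with a multiple of a Schwartz approximate identity. So, as $\tau\to\infty$, $S_\tau\to\kappa S$ almost everywhere, where $\kappa=\|\chi\|_2^2/(1+\rho)\le1$. Since $\int S_\tau\le2\pi$, the functions $\sqrt{S_\tau}$ are bounded in $L^2$, and they converge in $L^1$ on bounded sets.

The decay of $\hat\chi$ gives $\int_{B_m}S_\tau\le c\sum_j\mu_j(1+|m-j|)^{-4}$, uniformly in $\tau\ge1$. Hence
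\[
\int_{B_m}\sqrt{S_\tau}\le c\sum_j\sqrt{\mu_j}\,(1+|m-j|)^{-2}.
\]
The right side is summable in $m$, because $\cl<\infty$. It follows that $\frac1{2\pi}\int\sqrt{S_\tau}\to\sqrt\kappa\,\cl$. Fix $\tau$ for which $\frac1{2\pi}\int\sqrt{S_\tau}\le\cl+\rho$.

The left side of this inequality is the average of $\frac1{\tau'}\sum_{j\in\mathbb Z}\sqrt{S_\tau(\bar\omega+2\pi j/\tau')}$ over $\bar\omega\in[0,2\pi/\tau')$. So we can choose $\bar\omega$ such that, with $\omega_j=\bar\omega+2\pi j/\tau'$ and $c_j=S_\tau(\omega_j)$,
\[
\ell:=\frac1{\tau'}\sum_j\sqrt{c_j}\le\cl+\rho .
\]
The functions $e^{i\omega_jt}/\sqrt{\tau'}$ form an orthonormal basis on $[-\rho\tau/2,\tau+\rho\tau/2]$. The coefficients of $\chi(t/\tau)\eta(t)$ in this basis are $\Xi(\omega_j)$. In particular, $\ell>0$.

\emph{Step 2: hiding the probe.} Let $\zeta_j$ be independent circular complex Gaussians with $\E|\zeta_j|^2=1$. Put $\nu_j=2\sigma_1^2\sqrt{c_j}/\ell$ and
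\[
n_1(t)=\operatorname{Re}\frac1{\sqrt{\tau'}}\sum_j\sqrt{\nu_j}\,\zeta_je^{i\omega_jt},\qquad0\le t<\tau .
\]
Its variance is $\sum_j\nu_j/(2\tau')=\sigma_1^2$. On $[0,\tau)$, the signal $\delta a\eta+n_1$ is a function of the variables $V_j=\delta a\,\Xi(\omega_j)+\sqrt{\nu_j}\zeta_j$. Given $\eta$, the relative entropy of $(V_j)$ with respect to $(\sqrt{\nu_j}\zeta_j)$ is $\delta^2a^2\sum_j|\Xi(\omega_j)|^2/\nu_j$, where indices with $c_j=0$ are omitted. Its mean is $\delta^2a^2\ell^2\tau'/(2\sigma_1^2)$.

Repeat the construction on each window $[l\tau,(l+1)\tau)$ with fresh variables $\zeta$. Let $V$ collect the variables of the windows that meet $[0,T]$. By (F2) and stationarity,
\[
I(\eta;V)\le\frac{(1+\rho)\delta^2a^2\ell^2}{2\sigma_1^2}\,(T+\tau).
\]

\emph{Step 3: hiding the nominal action.} Let $\beta=K/R$, and let $W$ be a Brownian motion independent of $(\eta,\zeta)$. Define $dn_2=-\beta n_2dt+\sigma_2\sqrt{2\beta}\,dW$ with $n_2(0)=0$. The process $Y=\delta u+n_2$ has a deterministic initial value and satisfies
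\[
dY=-\beta Ydt+\sigma_2\sqrt{2\beta}\,(dW+b\,dt),\qquad b=\frac{\delta(\dot u+\beta u)}{\sigma_2\sqrt{2\beta}} .
\]
The drift $b$ is adapted to the filtration generated by $(\eta,\zeta)$ and $W$. Since $2u\dot u$ is an exact derivative,
\[
\int_0^T(\dot u+\beta u)^2dt\le(K^2+\beta^2R^2)T+o(T).
\]
By (F2), $I(\eta,\zeta;Y_{[0,T]})\le\delta^2KR\,T/(2\sigma_2^2)+o(T)$.

Finally, $y_{[0,T]}$ is a function of $(V,Y_{[0,T]})$, and $V$ is a function of $(\eta,\zeta)$. The chain rule gives $\ci(T)\le I(\eta;V)+I(\eta,\zeta;Y_{[0,T]})$. Choose $\sigma_1^2:\sigma_2^2=a\ell\sqrt{1+\rho}:\sqrt{KR}$. The leakage rate is then at most $\delta^2(a\ell\sqrt{1+\rho}+\sqrt{KR})^2/(2\sigma^2)$. Taking $\rho$ small completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm1}}
We begin with two observations about \eqref{rule}. First, because of the rounding, $(u_0,\dots,u_k)$ has entropy at most $3k\log(k+1)$. Therefore
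\begin{equation}\label{side}
Z_k:=(y_{[0,t_k]},u_0,\dots,u_k)\quad\text{satisfies}\quad I(\eta;Z_k)\le\ci(t_k)+3k\log(k+1).
\end{equation}
Since $Z_k$ determines $u$ and $y$ up to time $t_k$, this bound accounts for all feedback in the closed loop.

Second, let $J$ be convex in $x$, and put $\Gamma_k=\tau_k^{-1}\int_{\Delta_k}|\nabla_xJ|\,dt$. For $|z|\le R$, convexity bounds the regret on $\Delta_k$ by
\[
\int_{\Delta_k}\nabla_xJ\cdot(u-z)\,dt\le\tau_k\big[\hat g_k(u_k-z)+2R|e_k|+\Gamma_k|u_k-u_{k-1}|\big].
\]
The map $Q_k$ differs from projection onto $[-R,R]$ by at most $Rk^{-3}$. Hence
\[
(u_{k+1}-z)^2\le(u_k-\alpha_k\hat g_k-z)^2+4R^2k^{-3},\qquad|u_{k+1}-u_k|\le\alpha_k|\hat g_k|+Rk^{-3}.
\]
Expand the square and sum by parts, using that $\tau_k/\alpha_k$ is nondecreasing in both of our schedules. This gives
\begin{equation}\label{reg}
\Reg(t_n)\le\frac{2R^2\tau_n}{\alpha_n}+\sum_{k\le n}\tau_k\Big(2R|e_k|+\frac{\alpha_k\hat g_k^2}2+\Gamma_k|u_k-u_{k-1}|+2R^2k^{-9/4}\Big).
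\end{equation}
An incomplete final window adds at most $2R\tau_{n+1}\Gamma_{n+1}$.

\medskip\noindent\emph{Part (i).} We check \eqref{norm} for $d_k$ on $\Delta_k$. By stationarity we may take $\psi$ supported in $[-\frac12,\frac12]$. Then $\|\hat\psi'\|_2\le\frac12\|\hat\psi\|_2$, and
\[
\sum_{j\in\mathbb Z}\sup_{[j,j+1]}|\hat\psi|^2\le\int\big(|\hat\psi|^2+2|\hat\psi||\hat\psi'|\big)d\omega\le4\pi\|\psi\|_2^2 .
\]
Thus $\int|\hat\psi|^2h_k^2\,d\mu\le\frac1{16}\sum_m\sup_{B_m}|\hat\psi|^2\le\|\psi\|_2^2$, and \eqref{filter} gives \eqref{norm}.

Let $\varphi(t,z)=J(u(t)+az,y(t))$ on $\Delta_k$. This function is determined by $Z_k$. The variable $X$ of Lemma~\ref{lemG} is thus a function $X(\eta,Z_k)$, and it equals $aL_ke_k$.

Now replace $\eta$, and with it $d_k$, by a copy $\eta'$ independent of $Z_k$. Apply Lemma~\ref{lemG}(a) conditionally on $Z_k$. The growth and moment assumptions give $\E X(\eta',Z_k)^2\le c$, with $c$ independent of $k$. By Chebyshev's inequality,
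\[
P\big(|X(\eta',Z_k)|>aL_kk^{-2}\big)\le ck^4e^{-2k^4}\le e^{-k^4}\qquad\text{for large }k.
\]
Now \eqref{fano} and \eqref{side} give $P(|e_k|>k^{-2})=O(k^2)/k^4$. The first claim follows from the Borel--Cantelli lemma.

All moments of $\Gamma_k$ are bounded in $k$, so $\Gamma_k=O(k^{1/8})$ almost surely. Consequently,
\begin{equation}\label{incr}
\hat g_k=O(k^{1/8}),\qquad|u_k-u_{k-1}|=O(k^{-5/8})\qquad\text{almost surely}.
\end{equation}
Substituting in \eqref{reg} gives $\Reg(T)\le O(T^{3/4})$.

\medskip\noindent\emph{Part (ii).} Let $K>0$ bound the speed of the rule, and take $n$ from Lemma~\ref{lemM} with $\epsilon=1$. Choose $\theta>0$ so small that the bound of that lemma is at most $C$ for $\delta=\pm\theta$. Put $q=\theta R/(R^2+a^2)$. Let $x=u+a\eta$ be the response of the rule to the cost $\frac q2x^2+y$ with $y=n$. Consider the two environments
\[
J^\pm(x,y)=\tfrac q2x^2\mp\theta x+y,\qquad y^\pm=\pm\theta x+n .
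\]
Giving the rival the cost $\frac12y^2$ makes each of them a game that satisfies Assumption~\ref{as1}. In both, the measured cost is $\frac q2x^2+n$, so the rule produces the same $u$.

Compare with $z=R$ in the first environment and with $z=-R$ in the second. Adding the two regrets gives
\[
\Reg^+(T)+\Reg^-(T)\ge\int_0^T\big[qx^2-q(R^2+a^2\eta^2)+2\theta R\big]dt .
\]
By the ergodic theorem, $\frac1T\int_0^T\eta^2dt$ converges almost surely to a limit of mean one. That limit is at most $1$ with positive probability. On this event, the right side is at least $\theta RT-o(T)$. So, for one of the two signs, $\limsup_T\Reg(T)/T\ge\theta R/2$ with positive probability. \qed

\begin{remark}
With $n=0$, the argument for (ii) defeats every rule for every probe. Hence no rule can withstand all rivals who measure the action exactly, and some limit on leakage is necessary.
\end{remark}

\begin{remark}[Bounded probes]\label{remf}
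Part (i), with $2k^{-2}$ in place of $k^{-2}$, extends to $x=u+af(\eta)$, the form used in \cite{LK,TKP}. We need $f\in C^2$, with $f'$ and $f''$ bounded and $f'\ne0$ almost everywhere. This allows $\sin$ and $\tanh$, but not a hard saturation. Put $w_k=f'/(f'^2+\epsilon_k)$, with $\epsilon_k>0$ so small that $\E(1-w_kf')^2(\eta(0))\le k^{-8}$. Take $L_k\ge e^{k^4}(1+\|w_k\|_\infty+\|w_k'\|_\infty)$ and
\[
\hat g_k=\frac1a\int_{\Delta_k}\Big(\frac{d_k\,w_k(\eta)}{L_k}-w_k'(\eta)\Big)J(x,y)\,dt .
\]
The same proof, applied to $\varphi=w_k(z)J(u+af(z),y)$, shows that eventually $\hat g_k$ is within $k^{-2}$ of $\int_{\Delta_k}(w_kf')(\eta)\nabla_xJ\,dt$. This integral differs from $g_k$ by $O(k^{-4})$ in $L^1$, and hence by at most $k^{-2}$ eventually, almost surely.
\end{remark}

\subsection{Proof of Corollary~\ref{cor1}}
(i) Fix $i\in\mathcal H$, and let $\eta_{-i}$ denote the other probes in $\mathcal H$. On $[0,T]$, the input $y$ of player $i$ is a function of $w_{[0,T]}$, $\eta_{-i}$ and rounded iterates of total entropy $O(T\log T)$. The probes are independent, so
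\[
I(\eta_i;w_{[0,T]},\eta_{-i})=I(\eta_i;w_{[0,T]}\mid\eta_{-i})\le I(\eta_i,\eta_{-i};w_{[0,T]}).
\]
Hence $\ci(T)=O(T\log T)$, and Theorem~\ref{thm1}(i) applies.

(ii) The same argument applies to every player, with $v$ in place of $w$ and $v_i$ counted as part of $y$. We now work with vectors, on an event of probability one. Put $p_k=\int_{\Delta_k}(a_i\eta_i+v_i)_i\,dt$. Since the pseudogradient is affine,
\[
\hat g_k=\ca(u_k-x^*)+\varepsilon_k,\qquad\varepsilon_k=e_k+\tfrac12\ca(u_{k-1}-u_k)+\ca p_k .
\]
The partial sums of $p_k$ are $O(k^{2/3})$. For $v$ this is a hypothesis, and for the OU probes it follows from the law of the iterated logarithm. Summation by parts shows that $\sum\alpha_kp_k$ converges. By \eqref{incr}, so does $\sum\alpha_k\varepsilon_k$.

Put $r_k=\sum_{j\ge k}\alpha_j\varepsilon_j$, which tends to $0$, and $z_k=u_k-x^*-r_k$. Then
\[
u_k-\alpha_k\hat g_k-(x^*+r_{k+1})=(I-\alpha_k\ca)z_k-\alpha_k\ca r_k .
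\]
For large $k$, the point $x^*+r_{k+1}$ lies in $[-R,R]^N$, and $\|I-\alpha_k\ca\|_\infty=1-\gamma\alpha_k$. Projection onto the box is nonexpansive in the maximum norm. Therefore
\[
|z_{k+1}|_\infty\le(1-\gamma\alpha_k)|z_k|_\infty+\alpha_k|\ca r_k|_\infty+Rk^{-3}=(1-\gamma\alpha_k)|z_k|_\infty+o(\alpha_k).
\]
As $\sum\alpha_k=\infty$, we get $z_k\to0$, and so $u(t)\to x^*$. \qed

\subsection{Proof of Theorem~\ref{thm2} and Corollary~\ref{cor2}}
\emph{Part (i).} Write $\eta=\eta^F+\eta^\perp$, where $\eta^F=1_F\eta$ is the part of the probe in the band $F$. The process $\eta^\perp$ is independent of $(\eta^F,d)$, where $d=h_k\eta$. By \eqref{filter} and Plancherel's theorem, $(\eta^F,d)$ satisfies the hypotheses of Lemma~\ref{lemG}(b) on every interval, with the constants $L$ and $s$.

Fix $n$. Let $\varsigma_k\in\{\pm1\}$ be the sign of $e_k$, and let $Z=(Z_n,\varsigma_1,\dots,\varsigma_n)$. Since $t_n=n(n+1)/2$, \eqref{side} gives $I(\eta;Z)\le Ct_n+o(t_n)$. On $[0,t_n]$ define
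\[
\varphi(t,z)=\varsigma_k\big[J(u(t)+a\eta^\perp(t)+az,y(t))-\bar J\big],\qquad t\in\Delta_k .
\]
Then $|\varphi_z|\le a\Lambda$. For $0<\lambda\le1/(2a\Lambda\sqrt s)$, let $\Phi(\eta,Z)$ be the exponent in Lemma~\ref{lemG}(b) for the pair $(\eta^F,d)$. Replace $\eta$ by an independent copy $\eta'$, and apply the lemma conditionally on $Z$ and $(\eta')^\perp$. This gives $\E e^{\Phi(\eta',Z)}\le1$. By (F1), in the actual closed loop,
\[
\lambda\E X\le I(\eta;Z)+\frac{\lambda^2}2\int_0^{t_n}\E(J-\bar J)^2dt+\lambda^2a^2\Lambda^2t_n .
\]
In the actual closed loop we also have
\[
X=aL\sum_{k\le n}\tau_k|e_k|-\bar J\sum_{k\le n}\varsigma_k\int_{\Delta_k}d\,dt .
\]
The last sum is $o(t_n)$ in $L^1$, because $\E|\int_{\Delta_k}d\,dt|\le\sqrt{\tau_k}$. With $\Sigma=\sigma^2+2a^2\Lambda^2$, we obtain
\[
aL\limsup_n\frac1{t_n}\sum_{k\le n}\tau_k\E|e_k|\le\frac C\lambda+\frac{\lambda\Sigma}2 .
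\]
If $C>0$, choose $1/\lambda=\sqrt{\Sigma/(2C)}+2a\Lambda\sqrt s$. If $C=0$, let $\lambda\to0$. In both cases the upper limit is at most $b$. The incomplete final window contributes at most $\Lambda\tau_{n+1}/T\to0$ to the error, so \eqref{bound} follows.

For the regret, note that $\Gamma_k\le\Lambda$. Also, $\E\hat g_k^2\le(aL)^{-2}\sup_t\E[d^2J^2]$ is bounded in $k$. So every term of \eqref{reg}, other than $2R\sum\tau_k|e_k|$, has expectation $O(n^{7/4})=o(t_n)$.

\medskip\noindent\emph{Part (ii).} Fix a slow rule, an estimator and $C>\theta^2a^2\cl^2/(2\sigma^2)$. Since the rule is slow, Lemma~\ref{lemM} applies with every $K>0$. Choose $K$ and $\epsilon$ so small that its bound is at most $C$ for $\delta=\pm\theta$. Let $x$ be the response of the rule to the measured cost $n$, and take
\[
J^\pm=\mp\theta x+y,\qquad y^\pm=\pm\theta x+n .
\]
In both environments the measured cost is $n$. So both belong to $\mathcal E(\sigma,\Lambda,C)$, and they produce the same $\hat G_T$. Their true gradients are $-\theta$ and $\theta$. Thus $\mathrm{err}\ge\theta$ in at least one of them, which proves the upper bound on $C^*(a)$.

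For the lower bound we may assume $\cl>0$. Fix $F$ as in (i), and fix $\kappa<\theta^2L^2/(2\sigma^2)$. With $C=\kappa a^2$, the bound $b$ tends to $\sigma\sqrt{2\kappa}/L<\theta$ as $a\to0$. Hence $C^*(a)\ge\kappa a^2$ for all small $a$. Now take $F=\{|\omega|\le j,\ 1/j\le S\le j\}$, with a symmetric null set carrying $\mu_{\rm sing}$ removed. As $j\to\infty$, the corresponding $L$ increases to $\cl$. This proves the limit. \qed

\medskip
Corollary~\ref{cor2} now follows from the Cauchy--Schwarz argument behind Carlson's inequality:
\[
\cl^2\le\int(\omega^2+\omega_0^2)S\,\frac{d\omega}{2\pi}\cdot\int\frac{1}{\omega^2+\omega_0^2}\frac{d\omega}{2\pi}\le2\omega_0^2\cdot\frac1{2\omega_0}=\omega_0 .
\]
Equality forces $\mu_{\rm sing}=0$ and $S\propto(\omega^2+\omega_0^2)^{-2}$. The normalized density of this form has second moment $\omega_0^2$ and $\cl^2=\omega_0$. \qed

\begin{remark}
Theorem~\ref{thm2}(i) is unchanged if the cost is measured in white noise independent of $\eta$. The noise adds a term of size $O(k^{-1/2})$ in $L^2$ to $\hat g_k$. Its effect on later iterates is already covered by \eqref{side}.
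\end{remark}

\section{Example}
Take the two-player game of \cite{TKP}, with $J_i=\frac12x^\top A_ix+b_i^\top x$ and
\[
A_1=\begin{bmatrix}3&1\\1&5\end{bmatrix},\quad b_1=\begin{bmatrix}4\\2\end{bmatrix},\quad A_2=\begin{bmatrix}7&2\\2&4\end{bmatrix},\quad b_2=\begin{bmatrix}1\\6\end{bmatrix},\qquad x^*=\begin{bmatrix}-1\\-1\end{bmatrix}.
\]
Both players use independent OU probes. Let $\eta$ be that of player 1, with time constant $\vartheta$ and amplitude $a$. Player 2 observes only $dY=\sqrt{2C}\,\eta\,dt+dW$, where $W$ is an independent Brownian motion. By (F2), the leakage rate is at most $C$. Player 2 runs the filter $dm=-m\,dt/\vartheta+dY$ from $m(0)=0$, and injects $v=\delta am/(\vartheta\sqrt{C/2})$.

In steady state, $\E[v\eta]=\delta a$. The standard demodulator $\eta/a$ therefore returns the mean $\nabla_1J_1+\delta\nabla_2J_1$, however small $C>0$ is. For $\delta=0.1989$, the equilibrium of the averaged dynamics moves to about $(-0.64,-1.18)$, as in \cite{TKP}. The true gradient of player 1 at that point is about $0.90$. The same injection satisfies the hypotheses of Corollary~\ref{cor1}(ii). So under \eqref{rule}, \eqref{hk} with $R>1$, the nominal actions converge to $(-1,-1)$ almost surely, for every $\delta$ and $C$.

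The schedule \eqref{hk} is meant to prove existence, and it grows too fast for practical use. For Lipschitz costs and an OU probe, the fixed band $F=[-\Omega,\Omega]$ gives \eqref{bound} with
\[
s=2\vartheta,\qquad L=\frac1\pi\sqrt{\frac2\vartheta}\,\operatorname{arsinh}(\vartheta\Omega).
\]
The guaranteed error thus decays like $1/\log\Omega$.

For an OU probe, it is not necessary to draw the whole signal in advance. Write $\eta(t)=\sqrt{2/\vartheta}\int_{-\infty}^te^{-(t-r)/\vartheta}dW_\eta(r)$, and demodulate with the truncated Hilbert transform of the driving noise,
\[
d(t)=\frac14\int_{\epsilon<|t-r|<1}\frac{dW_\eta(r)}{t-r}.
\]
This looks only one time unit ahead. Its frequency response has modulus at most $\frac12\int_0^\pi\frac{\sin r}r\,dr<1$. So \eqref{norm} holds with
\[
L=\frac14\sqrt{\frac2\vartheta}\int_\epsilon^1e^{-r/\vartheta}\frac{dr}r ,
\]
which diverges as $\epsilon\to0$. The proofs of Theorems~\ref{thm1}(i) and~\ref{thm2}(i) apply to this demodulator too, with $\eta^F=\eta$ and $s=2\vartheta$ in the latter.

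\section{Conclusion}
For scalar actions and stationary Gaussian exploration, one spectral quantity $\cl$ governs deception by rivals with a finite information rate. If $\cl$ is infinite, as it is for OU probing, a change of demodulator restores no-regret learning in convex games. If $\cl$ is finite, every bounded-speed rule can be deceived in some quadratic game. In that case $\cl$ also gives the exact small-amplitude information cost for slow rules and Lipschitz costs. The defense makes a player respond correctly to what its rivals actually play. It does not stop a rival from committing to an action other than its Nash action. The corresponding criterion for general non-Gaussian probes, and the exact information cost at finite amplitude, remain open.

\begin{thebibliography}{99}
\bibitem{FZ} S. Fang and Q. Zhu. Channel leakage, information-theoretic limitations of obfuscation, and optimal privacy mask design for streaming data. arXiv:2008.04893, 2020.
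\bibitem{FKB} P. Frihauf, M. Krsti\'c and T. Ba\c{s}ar. Nash equilibrium seeking in noncooperative games. \emph{IEEE Trans. Automat. Control} 57, 2012.
\bibitem{FS} P. Friz and A. Shekhar. Doob--Meyer for rough paths. \emph{Bull. Inst. Math. Acad. Sinica} 8, 2013.
\bibitem{Le} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 49, 2013.
\bibitem{LK} S.-J. Liu and M. Krsti\'c. Stochastic Nash equilibrium seeking for games with general nonlinear payoffs. \emph{SIAM J. Control Optim.} 49, 2011.
\bibitem{Nu} D. Nualart. \emph{The Malliavin Calculus and Related Topics}, 2nd ed. Springer, 2006.
\bibitem{RZ} D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. \emph{AISTATS}, 2016.
\bibitem{TAP} M. Tang, M. Abdelgalil and J. I. Poveda. The deceptive bandit problem: exploratory coupling and the fragility of multi-agent learning. arXiv:2610.09120, 2026.
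\bibitem{TJCKP} M. Tang, U. Javed, X. Chen, M. Krsti\'c and J. I. Poveda. Deception in Nash equilibrium seeking. \emph{IEEE Trans. Automat. Control}, 2025. arXiv:2407.05168.
\bibitem{TKP} M. Tang, M. Krsti\'c and J. I. Poveda. Stochastic real-time deception in Nash equilibrium seeking for games with quadratic payoffs. \emph{L4DC}, 2025. arXiv:2502.12337.
\bibitem{UZ} A. S. \"Ust\"unel and M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem{XR} A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. \emph{NeurIPS}, 2017.
\bibitem{Zi} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. \emph{ICML}, 2003.
\end{thebibliography}

\end{document}
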